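\documentclass{article}
\usepackage{times}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{url}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\KL}{KL(\rho \,\|\, \pi)}
\newcommand{\abs}[1]{\left| #1 \right|}
\newcommand{\lrp}[1]{\left( #1 \right)}

\title{A Short Proof of the PAC-Bayes Iterated Logarithm Bound\\ for Martingale Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Balsubramani's Bernstein-type inequality for martingale mixtures,
which holds at all times and for all mixing distributions.
Both of its conclusions are read off from single terms of one series of exponential supermartingales,
with slightly better constants than originally stated.
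\end{abstract}

\section{Introduction}

A martingale with bounded increments fluctuates on the scale of the square root of its accumulated variance.
This remains true for weighted averages of many dependent martingales, even if the weights are chosen after seeing the data.
Seldin et al.\ \cite{SLCSA12} proved such a ``PAC-Bayes'' bound at a fixed time,
at the price of a relative entropy term.
Balsubramani \cite{B15b} made it uniform over time as well,
at the further price of an iterated logarithm of the variance.

His theorem has two conclusions, a law of large numbers (LLN) and a law of the iterated logarithm (LIL),
and his proof makes a separate probabilistic argument for each.
Here we apply one maximal inequality to one series.
The leading term of the series gives the LLN, and a term with an explicit index gives the LIL.

\subsection{Preliminaries}

Let $\cH$ be a measurable space, and $\Delta(\cH)$ the set of probability distributions on it.
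For each $h \in \cH$, let $(M_t(h))_{t \geq 0}$ be a martingale with $M_0(h) = 0$,
all with respect to one filtration $(\cF_t)_{t \geq 0}$.
Its increments and cumulative conditional variance are
$\xi_t(h) = M_t(h) - M_{t-1}(h)$ and $V_t(h) = \sum_{i=1}^t \EE[\xi_i^2(h) \mid \cF_{i-1}]$.
We write $\EE_\rho$ for the average over $h \sim \rho$, with the outcome held fixed.
As usual, these adapted processes are taken to be jointly measurable in $h$ and the outcome, so that the averages are defined.
Finally, set
$$ U_t := 2(e-2) V_t, \qquad \lambda_0 := \frac{1}{e^2 \big(1 + \sqrt{1/3}\big)} . $$

\begin{thm}[PAC-Bayes Bernstein LIL; Theorem 1 of \cite{B15b}]
\label{thm:main}
Assume that almost surely $\abs{\xi_t(h)} \leq e^2$ for all $t \geq 1$ and $h \in \cH$.
Fix $\pi \in \Delta(\cH)$ and $\delta \in (0,1)$, and let
$$ \tau_0(\rho) = \min \left\{ s : 2(e-2) \EE_\rho[V_s] \geq \frac{2}{\lambda_0^2} \lrp{\ln \frac{4}{\delta} + \KL} \right\} . $$
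With probability at least $1 - \delta$, every $\rho \in \Delta(\cH)$ and every $t \geq \tau_0(\rho)$ satisfy both
\begin{align}
\abs{\EE_\rho[M_t]} &\leq 2(e-2) \lambda_0 \, \EE_\rho[V_t], \label{eq:lln} \\
\abs{\EE_\rho[M_t]} &\leq \sqrt{6(e-2) \EE_\rho[V_t]
\lrp{2 \ln \ln \lrp{\frac{3(e-2) \EE_\rho[V_t]}{\abs{\EE_\rho[M_t]}}} + \ln \frac{2}{\delta} + \KL}} . \label{eq:lil}
\end{align}
\end{thm}

(Here $\min \emptyset = \infty$, so only distributions with $\KL < \infty$ matter.
If $\EE_\rho[M_t] = 0$, the right side of \eqref{eq:lil} is read as $+\infty$.)

\subsection{Discussion}

The proof in \cite{B15b} follows the single-martingale argument of \cite{B15a}.
It proves \eqref{eq:lln} with one stopping time, and then conditions the probability space on \eqref{eq:lln}.
It next averages exponential supermartingales against the density $1/(\abs{\lambda} \ln^2 \abs{\lambda})$,
imports a lower bound on the resulting integral from \cite{B15a}, and ends with a second stopping time.

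Later work streamlined the probabilistic part of such arguments.
Chugg, Wang and Ramdas \cite{CWR23}, Haddouche and Guedj \cite{HG23}, and Jang et al.\ \cite{JJKO23}
obtain time-uniform PAC-Bayes bounds by combining Ville's inequality, for a supermartingale averaged over $\pi$, with a change of measure.
The closest of these is \cite{CWR23}, which lists Theorem \ref{thm:main} among the results within its scope,
and Lemma \ref{lem:key} below is an instance of its recipe.
The recipe leaves the supermartingale to be chosen, and the iterated logarithm has to come from that choice.
There are two customary ways to get it.
One is to integrate over the scale $\lambda$ and estimate the integral \cite{B15a, O26}.
The other is to cut time or variance into epochs and tune a scale to each \cite{DR67, HRMS21}.

Our proof needs no integral estimate, no epochs, no conditioning, and no separate probabilistic argument for \eqref{eq:lln}.
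Its ingredients are all known.
Grids of scales appear in PAC-Bayes analysis in \cite{C07, SLCSA12}.
Proving a finite-time LIL from one term of a countable mixture, with weights of order $j^{-2}$,
is the method of Koolen's note \cite{K17} on sub-Gaussian random walks; see also the discrete mixtures of \cite{HRMS21}.
Aiming at the scale $\abs{M_t}/U_t$ is the idea used in \cite{B15a}.
What we add is a choice of series for which both conclusions of Theorem \ref{thm:main},
with their constants and starting time, follow by substitution.

The proof also settles two points in the original argument.
There, a bound in expectation for deterministic $\rho$ (Lemma 6 of \cite{B15b})
is applied to the $\rho$ that witnesses a failure, although this $\rho$ depends on the outcome.
Here $\rho$ enters only after the outcome is fixed.
Also, the original calculation ends with the factor $1/(1 - \sqrt{1/3}) \approx 2.37$
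multiplying $\EE_\rho[U_t]/\abs{\EE_\rho[M_t]}$ inside the iterated logarithm, whereas \eqref{eq:lil} asserts $3/2$.
We obtain $4/3$.

\subsubsection{Proof Overview}

We average exponential supermartingales over $h \sim \pi$ and over a sequence of scales.
With probability at least $1 - \delta$ the resulting series stays below $1/\delta$ forever, and hence so does each of its terms.
The supermartingales are the classical Bernstein ones (cf.\ \cite{F75, SLCSA12}).

\begin{lem}
\label{lem:super}
If $\abs{\xi_t(h)} \leq e^2$ for all $t$ and $\abs{\lambda} \leq e^{-2}$, then
$X_t^\lambda(h) := \exp\big(\lambda M_t(h) - \frac{\lambda^2}{2} U_t(h)\big)$
is a supermartingale starting at $1$.
\end{lem}
\begin{proof}
For $\abs{x} \leq 1$ we have $e^x \leq 1 + x + x^2 \sum_{k \geq 2} 1/k! = 1 + x + (e-2)x^2$.
Taking $x = \lambda \xi_t$ and using $\EE[\xi_t \mid \cF_{t-1}] = 0$ gives
$$ \EE[e^{\lambda \xi_t} \mid \cF_{t-1}] \leq 1 + \tfrac{\lambda^2}{2}(U_t - U_{t-1})
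\leq \exp\lrp{\tfrac{\lambda^2}{2}(U_t - U_{t-1})} . $$
Now multiply by the $\cF_{t-1}$-measurable quantity $\exp\big(\lambda M_{t-1} - \frac{\lambda^2}{2} U_t\big)$.
\end{proof}

To pass from $\pi$ to $\rho$ we use the usual change of measure.

\begin{lem}[Donsker--Varadhan \cite{DV76}]
\label{lem:dv}
If $f \colon \cH \to \mathbb{R}$ is bounded and measurable and $\KL < \infty$, then
$\EE_\pi[e^f] \geq \exp\lrp{\EE_\rho[f] - \KL}$.
\end{lem}
\begin{proof}
Let $g = d\rho/d\pi$. Restricting to $\{g > 0\}$ and applying Jensen's inequality,
$\EE_\pi[e^f] \geq \EE_\rho[e^{f - \ln g}] \geq \exp\lrp{\EE_\rho[f] - \EE_\rho[\ln g]}$.
\end{proof}

\subsubsection{Choosing the Scales}

Write $m = \abs{\EE_\rho[M_t]}$ and $u = \EE_\rho[U_t]$.
The term at scale $\lambda$ controls the parabola $\lambda m - \frac{\lambda^2}{2} u$, whose peak is at $r = m/u$.
This target involves neither $\delta$, nor $\KL$, nor the weight of the term, so there is no tuning equation to solve.
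The parabola keeps three quarters of its height throughout $[r/2, 3r/2]$.
As $e < 3$, scales spaced by factors of $e$ cannot step over this interval.

We therefore use the scales $\pm \lambda_0 e^{-j}$ for $j \geq 0$, giving the $j$th pair total weight $\frac{1}{(j+1)(j+2)}$.
Half of the weight then sits at $\pm \lambda_0$.
This is exactly what the $\ln(4/\delta)$ in $\tau_0(\rho)$ pays for, and it is why the LLN comes from the same series as the LIL.
The scale near $r$ has index about $\ln(1/r)$, and its weight costs about $2 \ln \ln (1/r)$.

\section{Proof of Theorem \ref{thm:main}}

Besides the two lemmas above, we need only the maximal inequality for nonnegative supermartingales.

\begin{thm}[Ville's Inequality \cite{V39}]
\label{thm:ville}
If $W_t$ is a nonnegative supermartingale with $W_0 = 1$, then with probability at least $1 - \delta$,
$W_t < 1/\delta$ for all $t$.
\end{thm}

(Indeed, if $\tau$ is the first time that $W_t \geq 1/\delta$,
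then $P(\tau \leq T) \leq \delta \, \EE[W_{\tau \wedge T}] \leq \delta$ for every $T$.)

Put $\lambda_j := \lambda_0 e^{-j}$ for integers $j \geq 0$. Given $t$ and $\rho$, abbreviate
$$ m := \abs{\EE_\rho[M_t]}, \qquad u := \EE_\rho[U_t], \qquad L := \ln \frac{2}{\delta} + \KL . $$

\begin{lem}
\label{lem:key}
With probability at least $1 - \delta$, for all $t$, all $\rho$ with $\KL < \infty$, and all $j \geq 0$,
\begin{equation}
\label{eq:key}
\lambda_j m - \frac{\lambda_j^2}{2} u \;\leq\; \ln\big((j+1)(j+2)\big) + L .
\end{equation}
\end{lem}
\begin{proof}
Since $\lambda_j \leq e^{-2}$, Lemma \ref{lem:super} and Tonelli's theorem show that
$$ W_t := \sum_{j \geq 0} \frac{\EE_\pi\big[X_t^{\lambda_j}\big] + \EE_\pi\big[X_t^{-\lambda_j}\big]}{2(j+1)(j+2)} $$
is a nonnegative supermartingale, with $W_0 = \sum_{j \geq 0} \big(\frac{1}{j+1} - \frac{1}{j+2}\big) = 1$.
By Theorem \ref{thm:ville}, it stays below $1/\delta$ with probability at least $1 - \delta$.
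Fix such an outcome, and then any $t$, $\rho$ and $j$.
Of the whole series keep only the term whose scale $\pm \lambda_j$ has the sign of $\EE_\rho[M_t]$ (either one if this is zero).
Its exponent is bounded in $h$ because the increments are, so Lemma \ref{lem:dv} gives
$$ \frac{1}{\delta} > W_t \geq \frac{\exp\big(\lambda_j m - \frac{\lambda_j^2}{2} u - \KL\big)}{2(j+1)(j+2)} . $$
Taking logarithms gives \eqref{eq:key}.
\end{proof}

The rest is deterministic.
Fix an outcome in the event of Lemma \ref{lem:key}, a distribution $\rho$, and a time $t \geq \tau_0(\rho)$.

\subsection{The Uniform Law of Large Numbers}

\begin{proof}[Proof of \eqref{eq:lln}]
Since $U_t$ is nondecreasing in $t$, the definition of $\tau_0(\rho)$ gives $\ln 2 + L \leq \frac{\lambda_0^2}{2} u$.
So \eqref{eq:key} with $j = 0$ yields $\lambda_0 m - \frac{\lambda_0^2}{2} u \leq \frac{\lambda_0^2}{2} u$,
that is, $m \leq \lambda_0 u$.
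\end{proof}

\subsection{The Iterated Logarithm Bound}

\begin{proof}[Proof of \eqref{eq:lil}]
We may assume $m > 0$, so that $r := m/u$ lies in $(0, \lambda_0]$ by \eqref{eq:lln}. Take
$$ j := \left\lfloor \ln \frac{2\lambda_0}{r} \right\rfloor \geq 0 . $$
Then $r/2 \leq \lambda_j < er/2 < 3r/2$, so the left side of \eqref{eq:key} is
$$ \frac{u}{2}\lrp{r^2 - (\lambda_j - r)^2} \;\geq\; \frac{3ur^2}{8} \;=\; \frac{3m^2}{8u} . $$
The right side of \eqref{eq:key} is at most $2\ln(j+2) + L$, and since $e^2 \lambda_0 < 2/3$,
$$ j + 2 \;\leq\; \ln \frac{2e^2\lambda_0}{r} \;\leq\; \ln \frac{4u}{3m} . $$
Therefore
$$ m^2 \;\leq\; \frac{8u}{3} \lrp{2 \ln \ln \frac{4u}{3m} + L} \;\leq\; 3u \lrp{2 \ln \ln \frac{3u}{2m} + L} . $$
As $u = 2(e-2)\EE_\rho[V_t]$, this is \eqref{eq:lil}, and Theorem \ref{thm:main} is proved.
\end{proof}

\end{document}
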